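# Nearly optimal margins for CoRD regions over all two-layer perceptrons, and a threshold between dimensions four and five

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cabrelli, Molter and Shonkwiler implement a convex recursive deletion (CoRD) region with one hidden neuron per defining hyperplane, and optimize the margin for that hidden layer. Their weights grow exponentially with the depth of the nest. We optimize over all hidden layers. In every fixed dimension, for every CoRD region with integer data, we construct a network whose total output weight and relative margin are optimal up to a factor polynomial in the number of hyperplanes and their bit length.

For strictly nested bounded polytopes in dimension at most four, this network has polynomial weight and polynomially many neurons. In dimensions three and four the original hidden layer can force exponential weight on such regions. Four is the last dimension in which this improvement holds: from dimension five on, every two-layer perceptron for a nest of concentric cubes has exponential weight, however many neurons it uses.

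## §1 Introduction

A *two-layer perceptron*, or *net*, on $\mathbf R^n$ classifies an input by the sign of

$$f(x)=b+\sum_{i=1}^N v_i\,y_i(x),\tag{1.1}$$

where each hidden neuron $y_i$ is the indicator of a closed half-space. Give a region $S$ the *color* $\sigma=+1$ and its complement the color $\sigma=-1$. The net *implements* $S$ if $\sigma f\ge1$ everywhere. Since $f$ takes finitely many values, any correct classifier can be normalized in this way. The *weight* of the net is $\|v\|_1$. We write $W(S)$ for the infimum of the weights of all nets implementing $S$, with no restriction on the hidden layer.

The vectors $(y_1(x),\dots,y_N(x))$ are vertices of the $N$-cube. The *margin* is their least Euclidean distance from the cube-plane $b+\sum v_iy_i=0$. Duplicating neurons inflates this distance, so we divide it by the diameter $\sqrt N$ of the cube and call the quotient the *relative margin*. By Cauchy–Schwarz, every net for $S$ has relative margin at most $1/W(S)$. A net of weight $w$ whose output weights all have the same magnitude has relative margin at least $1/w$.

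**CoRD Regions**

Let $C_1\supset\dots\supset C_p\neq\emptyset$ be open convex polyhedra. Each $C_i$ is given by a *block* of inequalities $\ell(x)<0$, with $\ell$ affine and nonconstant. The CoRD region $S$ consists of the points lying in an odd number of the $C_i$. We assume that both colors occur.

Throughout, there are $m$ inequalities in all, and their coefficients are integers of absolute value at most $2^L$, where $L\ge1$. The nest is *strict* if $C_1$ is bounded and $\overline{C_{i+1}}\subset C_i$ for all $i$. Constants in $O(\cdot)$ depend only on $n$.

Shonkwiler [8] proved that CoRD regions are implementable. Cabrelli, Molter and Shonkwiler [5] gave explicit weights. Their Theorem 1 states that the resulting cube-plane has the largest margin for their hidden layer, which consists of the defining hyperplanes.

Gibson [6] and Sweatman, Gibson and Mulgrew [10] studied implementability under general position assumptions, allowing additional neurons. Brightwell, Kenyon and Paugam-Moisy [3] analyzed multiple intersection points in the plane, together with a non-local obstruction linking them. Our local constraints are in the spirit of that work. A CoRD region is also a decision list of half-spaces. Exponential weight lower bounds for decision lists are known on the Boolean cube [2], [4], but there the dimension grows with the list.

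We prove three results, stated in full in §2.5.

1. For every CoRD region, our construction is within a factor $O((m^3L)^{n+1})$ of the best weight and the best relative margin over *all* nets.
2. For strict nests with $n\le4$, its weight is $O(p\,(m^3L)^{n+1})$. By contrast, on $p$ concentric cubes the hidden layer of [5] forces weight at least $(n-1)^p$.
3. For $n\ge5$, every net for $p$ concentric cubes has weight at least $2\lfloor (n-2)^2/4\rfloor^{(p-1)/2}$.

The passage from a Fourier integral to a finite net by sampling is due to Barron [1]. We also use Hörmander's method of partitions of unity for slowly varying metrics [7, §1.4].

## §2 Construction of a Wide-margin Cube-plane

We first record the constraints that any net must satisfy near the intersections of the defining hyperplanes. They form a linear program. We then blend an optimal solution into a single function, and show that this function is a mixture of neurons of small total weight.

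Put $d=n+1$ and $V=\mathbf R^d$, with coordinates $x_0,\dots,x_n$. Identify $\mathbf R^n$ with $\{x_0=1\}$, so that affine functions become linear forms. Extend $\sigma$ along rays to $\{x_0>0\}$.

If $F\subset F'$ are subspaces with $\dim F'=\dim F+1$, a component $h$ of $F'\setminus F$ is a *half-flat* with *boundary* $F$ and *span* $F'$.

Off its hyperplanes, a net has the *sign form* $f=c+\sum u_i\operatorname{sgn}\lambda_i$, with $\lambda_i\in V^*$ and $\sum|u_i|=\|v\|_1/2$. For a half-flat $h$ with boundary $F$, put

$$a_f(h)=\sum_{i:\ \lambda_i|_F=0}u_i\operatorname{sgn}\lambda_i(h),\qquad \operatorname{sgn}0=0 .$$

Then $a_f(-h)=-a_f(h)$. Given a basis $g_1,\dots,g_d$ of $V$, let $h_k=\operatorname{span}(g_1,\dots,g_{k-1})+\mathbf R_{>0}g_k$. For small $t>0$,

$$f(g_1+tg_2+\dots+t^{d-1}g_d)=c+\sum_k a_f(h_k),\qquad \sum_k|a_f(h_k)|\le\tfrac12\|v\|_1,\tag{2.1}$$

because each $\lambda_i$ takes its sign from the first $g_k$ on which it is nonzero.

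In particular, take $P\in\mathbf R^n$ and an ordered basis $b_1,\dots,b_n$ of $\mathbf R^n$. At the $2^n$ *probe points* $P+\sum\epsilon_kt^kb_k$, where $\epsilon_k=\pm1$, we have

$$f=z(P)+\sum_k\epsilon_k\alpha_k,\qquad\sum_k|\alpha_k|\le\tfrac12\|v\|_1.\tag{2.2}$$

For a fixed net, $z(P)$ depends only on $P$, and $\alpha_k$ depends only on $b_k$ and the affine subspace $P+\operatorname{span}(b_1,\dots,b_{k-1})$.

### 2.1 *The construction*

Let $\mathcal A$ be the set consisting of the defining forms and $x_0,\dots,x_n$, and let $r=|\mathcal A|$. Then $r=O(m)$, and counting coefficient vectors gives $\log r=O(L)$. For $X\subset\mathcal A$ put

$$F_X=\bigcap_{\ell\in X}\ker\ell,\qquad \rho_X=\Big(\sum_{\ell\in X}\ell^2\Big)^{1/2}.$$

The subspaces $F_X$ are the *flats*. Call $X$ *closed* if it contains every form of $\mathcal A$ vanishing on $F_X$. The closed sets form a lattice whose meet is intersection.

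A *cell of $X$* is a nonempty set obtained by prescribing the signs $+,0,-$ of the forms in $X$. An *$X$-chain* is a sequence of cells of $X$, starting at $F_X$, in which each cell lies in the closure of the next and has dimension one less. Consecutive cells $E,E'$ determine the half-flat $\operatorname{span}E+E'$. Given numbers $a(h)$, the *sum* of a chain is the sum of $a$ over these half-flats.

**Step 1: the linear program.** The unknowns are $c$ and numbers $a(h)=-a(-h)$, one for each half-flat whose boundary and span are flats. Minimize $\max|a(h)|$ subject to

$$\sigma(E_d)\,\big(c+\text{sum of the chain}\big)\ge1\tag{2.3}$$

for every $\mathcal A$-chain $E_0,\dots,E_d$ with $E_d\subset\{x_0>0\}$. There are $O(m^d)$ unknowns and constraints. Call the optimum $\Lambda=\Lambda(S)$.

Applying (2.1) with $g_k\in E_k$ shows that every net for $S$ gives a feasible solution. Such nets exist [5], so the program is feasible and

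$$W(S)\ge2\Lambda(S).\tag{2.4}$$

Fix an optimal solution.

**Step 2: blending.** Let $Y\subsetneq X$ be closed, and let $x$ be *generic*, meaning that no form under consideration vanishes at $x$. Suppose some $x'\in F_Y$ has the same signs as $x$ on $X\setminus Y$. Then let $A_{Y,X}(x)$ be the mean of the sums of the $X$-chains ending at the cell of $x'$. Otherwise put $A_{Y,X}(x)=0$. This function is odd, depends only on the signs of the forms in $X\setminus Y$, and is bounded by $d\Lambda$.

Put $K=d\cdot d!\cdot2^{dL}$. Fix a smooth $\psi:\mathbf R\to[0,1]$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$. With all indices ranging over closed sets, define

$$\chi_Y^X=\prod_{\ell\in X\setminus Y}\psi\!\left(\frac{K^2\rho_Y^2}{\ell^2}\right),\qquad \theta_Y^X=\chi_Y^X\prod_{Y\subsetneq U\subsetneq X}(1-\chi_U^X),$$

$$f_\emptyset=0,\qquad f_X=\sum_{Y\subsetneq X}\theta_Y^X\,(f_Y+A_{Y,X}).\tag{2.5}$$

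Each $f_X$ is an odd function, homogeneous of degree $0$, on the generic points of $V_X=V/F_X$.

**Step 3: a mixture of neurons.** Let $\mu$ be the Möbius function of the lattice of closed sets, and put

$$o_X=\sum_{Y\subset X}\mu(Y,X)f_Y,\qquad\text{so that}\qquad f_Y=\sum_{Z\subset Y}o_Z.\tag{2.6}$$

For $X\ne\emptyset$, Lemma 4 below shows that $o_X$ extends smoothly to $V_X\setminus\{0\}$. Fix a smooth $\beta$ supported in $(1,2)$ with $\int\beta(t)\,dt/t=1$. The function $\phi_X=\beta(\rho_X)o_X$ is smooth, odd and compactly supported on $V_X$. Hence

$$\phi_X(x)=\int_{V_X^*} g_X(\lambda)\sin\lambda(x)\,d\lambda$$

with $g_X$ real, odd and integrable.

The partial integrals of $(\sin t)/t$ are bounded, so dominated convergence gives

$$o_X(x)=\int_0^\infty\phi_X(tx)\frac{dt}t=\frac\pi2\int g_X(\lambda)\operatorname{sgn}\lambda(x)\,d\lambda .$$

Let $\nu$ be the sum of the positive measures $\pi\max(g_X,0)\,d\lambda$ on the subspaces $V_X^*\subset V^*$. At generic points,

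$$f_{\mathcal A}(x)=\int\operatorname{sgn}\lambda(x)\,d\nu(\lambda).\tag{2.7}$$

**Step 4: sampling.** Draw hyperplanes independently from the normalization of $\nu$, give them output weights of equal magnitude, and orient them away from a point of $C_p$. Lemma 3 gives the details.

### 2.2 *Correctness of the construction*

Put $D=4rK^2$ and $\delta=D^{-d-2}$, so that $\log(1/\delta)=O(L)$.

**Lemma 1.** *Let $X$ be closed and $x\in V$.*

*(a) If $Y\subset X$ and $|\ell(x)|>K\rho_Y(x)$ for all $\ell\in X\setminus Y$, then $Y$ is closed, and some $x'\in F_Y$ has the signs of $x$ on $X\setminus Y$.*

*(b) If $x\notin F_X$, there is a closed $G\subsetneq X$ such that every $\ell\in X\setminus G$ satisfies $|\ell(x)|>2K\rho_G(x)$ and $|\ell(x)|\ge K\delta\rho_X(x)$.*

*Proof.* Expand a form of $\mathcal A$ in a basis of $V^*$ taken from $\mathcal A$. By Cramer's rule, the absolute values of the coefficients sum to at most $K$.

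(a) Extend a maximal independent subset of $Y$ to such a basis. Obtain $x'$ from $x$ by setting the coordinates belonging to that subset to zero. Then $x'\in F_Y$, and $|\ell(x)-\ell(x')|\le K\rho_Y(x)$ for all $\ell\in\mathcal A$. So the signs on $X\setminus Y$ are preserved. In particular no form of $X\setminus Y$ vanishes on $F_Y$. Since $X$ is closed, so is $Y$.

(b) The sets $G_i=\{\ell\in X:|\ell(x)|\le D^{-i}\rho_X(x)\}$, for $1\le i\le d+2$, are decreasing proper subsets of $X$. For some $i\le d+1$, the sets $G_i$ and $G_{i+1}$ have the same span. Then $\rho_{G_i}(x)\le\sqrt r\,KD^{-i-1}\rho_X(x)$, whereas $|\ell(x)|>D^{-i}\rho_X(x)$ on $X\setminus G_i$. Take $G=G_i$, which is closed by (a). ∎

If $\chi_Y^X(x)>0$, every form of $Y$ is smaller in absolute value at $x$ than every form of $X\setminus Y$. The sets $Y$ with this property are therefore totally ordered by inclusion. Since $\chi_\emptyset^X=1$, telescoping gives $\sum_{Y\subsetneq X}\theta_Y^X=1$.

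**Lemma 2.** *At every generic point with $x_0>0$, we have $\sigma\cdot(c+f_{\mathcal A})\ge1$.*

*Proof.* We show by induction that $f_X(x)$ is a convex combination of sums of $X$-chains ending at the cell of $x$. The lemma then follows from (2.3).

Suppose $\theta_Y^X(x)>0$. Lemma 1(a) supplies the point $x'$ of Step 2. Its cell $E$ spans $F_Y$ and lies in the closure of the cell of $x$. Near $x'$, the forms of $X\setminus Y$ do not vanish. Hence $E'\mapsto E'+F_Y$ is a bijection from the cells of $X$ having $E$ in their closure to the cells of $Y$. It preserves incidence, spans and half-flats.

By induction, $f_Y(x)$ is thus a convex combination of sums along chains from $E$ to the cell of $x$. Precede these by the chains defining $A_{Y,X}(x)$. This proves the assertion for $f_Y+A_{Y,X}$, and (2.5) gives it for $f_X$. ∎

**Lemma 3.** *Let $\nu$ be a positive measure of mass $M$ on $V^*$ such that $\sigma\cdot(c+\int\operatorname{sgn}\lambda\,d\nu)\ge1$ off finitely many hyperplanes of $\mathbf R^n$. Then $S$ is implemented by a net of weight at most $4M$, with $O(M^2)$ neurons and output weights of equal magnitude.*

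*Proof.* Both colors occur on open sets, so $M\ge1$. We use the uniform law of large numbers [11, §8.3]: for a class of sets of VC dimension $d$, the expected supremum of the difference between probabilities and empirical frequencies in $N$ independent samples is at most an absolute constant times $\sqrt{d/N}$.

Apply it to $\nu/M$ and the half-spaces $\{\lambda:\lambda(x)>0\}$, $x\in V$. For some $N=O(M^2)$ we obtain forms $\lambda_i$ such that $(M/N)\sum\operatorname{sgn}\lambda_i$ is uniformly within $\frac12$ of the integral. So $g=2c+(2M/N)\sum\operatorname{sgn}\lambda_i$ satisfies $\sigma g\ge1$ off finitely many hyperplanes.

Absorb constant terms into the bias. Add the hyperplanes of $g$ and of the nest to the exceptional ones, and choose $P\in C_p$ on none of them. Let $y_i$ indicate the closed side of $\{\lambda_i=0\}$ that does not contain $P$. Off the hyperplanes, $g$ equals a net $f=b+\sum\pm(4M/N)y_i$.

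For any $x$ and small $t>0$, the point $x+t(x-P)$ is on no exceptional hyperplane. It has the same values $y_i$ as $x$ and lies in the same sets $C_i$. Hence $\sigma f\ge1$ everywhere. ∎

### 2.3 *Examples*

**Example 1: concentric cubes.** Let $S_{n,p}$ be the CoRD region of the cubes $(-j,j)^n$, $1\le j\le p$, with $n\ge2$. This nest is strict, with $m=2np$ and $L=O(\log 2p)$.

A net with the hidden layer of [5] is a sum of functions of single coordinates. Let $z_j$ be its value at $(j+\frac12,\dots,j+\frac12)$. Consider the $n$ points with one coordinate $j+\frac12$ and the others $j-\frac12$. Their values sum to $z_j+(n-1)z_{j-1}$. For $1\le j\le p$ these values have the sign of $z_j$, which is opposite to that of $z_{j-1}$. So $|z_j|\ge(n-1)|z_{j-1}|$, and the weight is at least

$$|z_p-z_{p-1}|\ge(n-1)^p .$$

For $n=3,4$, Theorem 2 will replace this by a polynomial in $p$.

**Example 2: the roles of strictness and of $L$.** This example shows that neither can be omitted from Theorem 2. In $\mathbf R^3$, let $b_k=e_1$ for even $k$ and $b_k=e_2$ for odd $k$. Put

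$$P_0=0,\qquad P_{k+1}=P_k-3b_k-e_3,\qquad P_k'=P_k-\tfrac32b_k .$$

Let $C_1$ be an open box containing these points for $k\le T$. For $k=0,\dots,T-1$, write $u=(x-P_k)\cdot b_k$ and $\zeta=(x-P_k)\cdot e_3$. Obtain the next four polytopes by imposing, in turn,

$$u<0;\qquad |\zeta|<-u;\qquad \zeta<0\text{ and }u<-1;\qquad u<-2 .$$

The points $P_{k+j}$ and $P'_{k+j}$, $j\ge1$, have $\zeta=-j$ and $u\le-3\lceil j/2\rceil$, so they satisfy all of these. Thus $P_k,P_k'\in C_{4k+1}$. The nest has $p=4T+1$ polytopes, each with at most ten facets, and coefficients of size $O(T)$.

Take any net for this region. Let $w_k$ be the coefficient in (2.2) belonging to $b_k$ and the plane through $P_k$ normal to $b_k$. The plane belonging to $w_{k+1}$ contains the line $P_kP_k'$. We probe three times.

- At $P_k'$, with basis $(b_k,e_3,b_{k+1})$, the color is $\epsilon_2$. So the middle coefficient $\alpha$ is at least $|w_{k+1}|+1$.
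- At $P_k$, with the same basis, every color is $+1$, and the last two coefficients are unchanged. So $z(P_k)\ge\alpha+|w_{k+1}|+1$.
- At $P_k$, with basis $(e_3,b_{k+1},b_k)$, the color is $\epsilon_3$. So $w_k\ge z(P_k)+1$.

Therefore $w_k\ge2|w_{k+1}|+3$, and $\sum|u_i|\ge w_0\ge2^T$.

Now shrink $C_i$ by the factor $(1-\varepsilon)^i$ about a rational point of $C_p$, with $\varepsilon>0$ rational. This gives a strict nest with $m\le10p$. We claim that its region $S_\varepsilon$ has $W(S_\varepsilon)\ge2^{T-1}$ for all small $\varepsilon$.

Otherwise, along a sequence $\varepsilon\to0$, Lemma 3 gives nets with boundedly many neurons and $|c|\le\sum|u_i|\le2^{T-1}$. Normalize their forms and pass to a convergent subsequence. The limit is a sign form with $\sigma f\ge1$ for the original region, off finitely many planes. This is all that the probes used, so we have a contradiction.

### 2.4 *Proof of the weight estimate*

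We now bound the mass of $\nu$. Fix a closed $X\ne\emptyset$. For $x,v\in V_X$ put

$$s_\ell(x)=\sqrt{\ell(x)^2+\delta^2},\qquad |v|_x^2=\sum_{\ell\in X}\frac{\ell(v)^2}{s_\ell(x)^2}.$$

Call a function *$M$-tame at $x$* if, at generic points near $x$, it agrees with a smooth function $g$ satisfying

$$|\partial_v^ig(x)|\le M|v|_x^i\qquad\text{for all }v\text{ and }0\le i\le d .$$

Put $M_X=\sum_{Y\subset X}|\mu(Y,X)|$.

**Lemma 4.** *The function $o_X$ is $O(M_Xr^d\Lambda)$-tame at every $x$ with $1\le\rho_X(x)\le2$. In particular, by homogeneity, it extends smoothly to $V_X\setminus\{0\}$.*

*Proof.* Take $G$ from Lemma 1(b). Since $G\ne X$, equation (2.6) gives

$$\sum_{Y\subset X}\mu(Y,X)f_{Y\cap G}=\sum_{Z\subset G}o_Z\sum_{Z\subset Y\subset X}\mu(Y,X)=0 .$$

Hence $o_X=\sum_Y\mu(Y,X)(f_Y-f_{Y\cap G})$. It suffices to show that each difference is $O(r^d\Lambda)$-tame at $x$.

Put $G'=Y\cap G$, and let $Z$ be closed with $G'\subsetneq Z\subset Y$. Near $x$ we have $\chi_{G'}^Z=1$. By the total ordering noted before Lemma 2, $\theta_U^Z$ then vanishes unless $U\supset G'$. Thus, near $x$,

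$$f_Z-f_{G'}=\sum_{G'\subset U\subsetneq Z}\theta_U^Z\,(f_U-f_{G'}+A_{U,Z}).\tag{2.8}$$

In this sum the forms of $Z\setminus U$ lie outside $G$, so they are nonzero at $x$. Hence $A_{U,Z}$ is constant near $x$, and $\chi_U^Z$ is smooth there.

Moreover, $\chi_U^Z$ vanishes identically near $x$ unless

$$K^2\rho_U(x)^2\le\ell(x)^2/2\quad\text{for all }\ell\in Z\setminus U.\tag{2.9}$$

For each $Z$, the sets $U$ satisfying (2.9) are totally ordered, so there are at most $d$ of them. Iterating (2.8) therefore writes $f_Y-f_{G'}$ as a sum of $O(1)$ terms. Each term is a constant of size at most $d\Lambda$, multiplied by $O(1)$ factors $\chi_U^Z$ or $1-\chi_U^Z$ for which (2.9) holds.

Consider one of the at most $r$ factors of such a $\chi_U^Z$. Along $x+tv$ it equals $\psi\big(|u+tw|^2/(1+t\alpha)^2\big)$, where

$$\alpha=\frac{\ell(v)}{\ell(x)},\qquad u=\Big(\frac{K\ell'(x)}{\ell(x)}\Big)_{\ell'\in U},\qquad w=\Big(\frac{K\ell'(v)}{\ell(x)}\Big)_{\ell'\in U}.$$

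By (2.9), $|u|\le1$. Since also $|\ell(x)|\ge K\delta$, we have $s_\ell(x)^2\le2\ell(x)^2$, and $s_{\ell'}(x)^2\le2\ell(x)^2/K^2$ for $\ell'\in U$. These give $|\alpha|,|w|\le\sqrt2\,|v|_x$.

So the $i$th derivative of the factor at $t=0$ is $O(|v|_x^i)$. All factors lie in $[0,1]$, so Leibniz's rule bounds the $i$th derivative of $\chi_U^Z$ by $O(r^i|v|_x^i)$. The same bound holds for the products of $O(1)$ cutoffs above, and the lemma follows. ∎

For $\phi(x)=\int\hat\phi(\lambda)e^{i\lambda(x)}d\lambda$, the norm $\|\hat\phi\|_1$ is unchanged by invertible affine changes of the variable $x$. This invariance makes the next bound logarithmic in $1/\delta$.

**Lemma 5.** *If $\phi$ is smooth on $V_X$, supported in $\{\rho_X\le2\}$, and $M$-tame everywhere, then $\|\hat\phi\|_1=O(Mr^dL^d)$.*

*Proof.* Fix coordinates on $V_X$, and let $k=\dim V_X\le d$. Let $\omega(x)$ be the square root of the determinant of the Gram matrix of $|\cdot|_x$. For a suitable constant $\gamma_k$, the kernel

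$$\kappa(x,z)=\gamma_k\,\omega(x)\,\psi(4|x-z|_x^2)$$

satisfies $\int\kappa(x,z)\,dz=1$ for every $x$. Thus $\phi=\int\phi\,\kappa(\cdot,z)\,dz$.

On the support of $\kappa$ we have $|x-z|_x\le\frac12$, and so

$$|s_\ell(z)-s_\ell(x)|\le|\ell(z-x)|\le s_\ell(x)/2 .$$

The norms $|\cdot|_x$ and $|\cdot|_z$ therefore agree within a factor $2$ there.

Fix $z$, and use coordinates centered at $z$ and orthonormal for $|\cdot|_z$. The Gram matrix of $|\cdot|_x$ becomes

$$\sum_\ell \eta_\ell\eta_\ell^{\,t}\;\frac{s_\ell(z)^2}{s_\ell(x)^2},\qquad\text{where }\eta_\ell=\frac{\ell}{s_\ell(z)}\text{ and }\sum_\ell \eta_\ell\eta_\ell^{\,t}=I .$$

Each $s_\ell(x)^2/s_\ell(z)^2$ is a quadratic polynomial with coefficients $O(1)$, and is at least $\frac14$ on the support. So, on the support, the Gram matrix has eigenvalues in $[\frac14,4]$ and derivatives $O(1)$ up to order $d$.

It follows that $\phi\,\kappa(\cdot,z)/\omega(z)$ is supported in the unit ball and has $C^d$ norm $O(M)$. Since $d>k/2$, Cauchy–Schwarz and Plancherel bound the $L^1$ norm of its Fourier transform by $O(M)$.

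This function vanishes unless $|\ell(z)|\le4$ for all $\ell\in X$. So $\|\hat\phi\|_1\le O(M)\int\omega(z)\,dz$, the integral being taken over such $z$. By Cauchy–Binet,

$$\omega(z)\le\sum_B|\det B|\prod_{\ell\in B}s_\ell(z)^{-1},$$

where $B$ runs over the bases of $V_X^*$ contained in $X$. Using $B$ as coordinates in each term gives

$$\int\omega\,dz\le r^k\Big(\int_{-4}^4\frac{dt}{\sqrt{t^2+\delta^2}}\Big)^k=O(r^dL^d).\qquad∎$$

Where $\rho_X(x)\le2$ we have $\rho_X(v)^2\le5|v|_x^2$, so $\beta(\rho_X)$ is $O(1)$-tame. Lemmas 4 and 5 now give $\|g_X\|_1=O(M_Xr^{2d}L^d\Lambda)$.

By Hall's formula [9, §3.8], $\mu(Y,X)$ is a signed count of the strictly increasing sequences of closed sets from $Y$ to $X$. The lattice has at most $r^d$ maximal such sequences, each with $d+1$ members. Hence $\sum_XM_X\le2^{d+1}r^d$, and

$$\nu(V^*)=O\big((m^3L)^{n+1}\Lambda(S)\big).\tag{2.10}$$

### 2.5 *Optimality over all hidden layers*

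**Theorem 1.** *Let $S\subset\mathbf R^n$ be a CoRD region given by $m$ inequalities with integer coefficients of absolute value at most $2^L$. There is $\Gamma=O((m^3L)^{n+1})$ such that*

$$2\Lambda(S)\le W(S)\le\Gamma\Lambda(S).$$

*The construction yields a net for $S$ of weight at most $\Gamma\Lambda(S)$, with $O(\Gamma^2\Lambda(S)^2)$ neurons and output weights of equal magnitude. No net for $S$ has a relative margin more than $\Gamma$ times as large.*

*Proof.* The lower bound is (2.4). By Lemma 2 and (2.7), Lemma 3 applies to $\nu$, whose mass is bounded in (2.10). The resulting net has relative margin at least $1/(\Gamma\Lambda)$. Every net has relative margin at most $1/W(S)\le1/(2\Lambda)$. ∎

**Theorem 2.** *If in addition the nest is strict, has depth $p$, and $n\le4$, then $\Lambda(S)=O(p)$. Consequently*

$$W(S)=O\big(p\,(m^3L)^{n+1}\big),$$

*and this bound is achieved by a net with $O(p^2(m^3L)^{2n+2})$ neurons and output weights of equal magnitude.*

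*Proof.* We exhibit a solution of (2.3). Let $Q_i\subset V$ be the closed cone over $\overline{C_i}$. Since $C_i$ is bounded and nonempty, $Q_i$ is the set where all forms of block $i$ are nonpositive. Strictness gives $Q_{i+1}\setminus\{0\}\subset\operatorname{int}Q_i$. The color just outside $Q_i$ is $\sigma_i=(-1)^i$.

Say that a flat $F\ne\{0\}$ *touches* $Q_i$ if $F\cap Q_i$ spans $F$ and some form of block $i$ vanishes on $F$. A flat containing a nonzero point of $Q_i$ touches no $Q_j$ with $j<i$. So a flat touches at most one of the cones.

If $F$ touches $Q_i$, let $J(F)$ be the set of forms of block $i$ vanishing on $F$, and put

$$\tau(F)=(\operatorname{rank}J(F)-1)\,q_i,\qquad q_i=4(p-i+1).$$

*The coefficients.* We define $a(h)$, for $h$ with boundary $F\ne\{0\}$ and span $F'$, by downward induction on $\dim F$. At the same time we define

$$R(V)=0,\qquad R(F)=\max_h\big(|a(h)|+R(F')\big),$$

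the maximum being over the half-flats with boundary $F$. Thus $R(F)$ bounds the total contribution of the steps of a chain after a cell spanning $F$.

If $F$ touches no cone, put $a(h)=0$. If $F$ touches $Q_i$, then $h$ or $-h$ is of one of the following types, and oddness determines the other value.

- **Type I.** All forms of $J(F)$ are negative on $h$. Put $a(h)=-\sigma_i\,(\tau(F)+R(F')+1)$. Here $F'$ does not touch $Q_i$.
- **Type II.** All are nonpositive on $h$, and at least one vanishes. Then $F'$ touches $Q_i$ and $J(F')\subset J(F)$. Put $a(h)=-\sigma_i\,(\tau(F)-\tau(F'))$. If all vanish, this gives $a(\pm h)=0$.
- **Type III.** Both strict signs occur. Put $a(h)=0$. Here $F'\cap Q_i\subset F\cap\partial Q_i$, so $F'$ touches no cone.

We have $\tau\le12p$, and the induction has at most four levels. So all these coefficients, and all $R(F)$, are $O(p)$.

Put $c=-1-\max_FR(F)$. The remaining half-flats are rays. For a ray $h$ in $\{x_0=0\}$, put $a(h)=0$. For a ray in $\{x_0>0\}$ spanning $F$, define $a(h)$ by

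$$c+a(h)=\begin{cases}\sigma_i\,\tau(F)&\text{if }h\subset\partial Q_i,\\ \sigma(h)\,(1+R(F))&\text{if $h$ lies on no }\partial Q_i,\end{cases}$$

and extend by oddness. These values are also $O(p)$.

*Estimates in codimension at most three.* Let $F$ contain a nonzero point of $Q_i$, and write $q=q_i\ge4$.

In codimension $1$ we have $R(F)\le1$. In codimension $2$ we have $R(F)\le1$ if $F$ touches no cone, and $R(F)\le\tau(F)+3$ otherwise. Since $q_j\le q-4$ for $j>i$, it follows that in codimension $2$

$$R(F)\le\begin{cases}q+3&\text{if $F$ touches $Q_i$ and }\operatorname{rank}J(F)=2,\\ q-1&\text{otherwise.}\end{cases}\tag{2.11}$$

Now let $F$ have codimension $3$ and touch $Q_i$. For types I, II and III, the quantity $|a(h)|+R(F')$ is at most $\tau(F)+2q-1$, $\tau(F)+3$ and $1$ respectively. Together with the previous cases, this gives

$$R(F)\le\tau(F)+2q-1\quad\text{if $F$ touches $Q_i$ and }\operatorname{codim}F\le3.\tag{2.12}$$

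*Verification of (2.3).* Take a chain $E_0,\dots,E_d$ with $E_d\subset\{x_0>0\}$. Partial sums below include $c$.

Suppose the ray $E_1$ lies on no $\partial Q_i$. Then the first partial sum has the sign $\sigma(E_d)$ and magnitude at least $1+R(\operatorname{span}E_1)$, which suffices.

Suppose instead that $E_1\subset\partial Q_i$. By strictness, $E_d$ has color $-\sigma_i$ if it is inside $Q_i$, and color $\sigma_i$ otherwise. Let $E_k$ be the last cell of the chain in $\partial Q_i$, and let $F$ be its span. The steps from $E_1$ to $E_k$ are of type II, so the partial sum at $E_k$ is $\sigma_i\tau(F)$.

Let $h$ be the next step, with span $F'$. **Because $n\le4$, the codimension of $F'$ is at most $3$.** It is enough to show that the partial sum at $E_{k+1}$ has the sign $\sigma(E_d)$ and magnitude at least $R(F')+1$.

The forms of block $i$ outside $J(F)$ are negative on $E_k$, and hence on $E_{k+1}$. By the choice of $k$, the step $h$ is therefore not of type II. If $h$ is of type I, then $E_d$ is inside $Q_i$ and the partial sum is $-\sigma_i(R(F')+1)$, as required.

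In the remaining cases $E_d$ is outside $Q_i$. Write the partial sum as $\sigma_i\Sigma$.

1. If $-h$ is of type I, then $\Sigma=2\tau(F)+R(F')+1$.
2. If $-h$ is of type II, some form of $J(F)$ does not vanish on $F'$, so $\tau(F)\ge\tau(F')+q$. By (2.12),
$$\Sigma=2\tau(F)-\tau(F')\ge\tau(F')+2q\ge R(F')+1 .$$
3. If $h$ is of type III, then $\operatorname{rank}J(F)\ge2$, since proportional forms in one block are positive multiples of each other. So $\Sigma=\tau(F)\ge q$. Recall that $F'$ touches no cone. If its codimension is at most $2$, then $R(F')\le1$, which suffices. Otherwise $R(F')=R(F'')$ for some flat $F''\supset F'$ of codimension $2$. By (2.11) we are done, unless $F''$ touches $Q_i$ with rank $2$. In that case $J(F)$ contains both $J(F'')$ and a form not vanishing on $F''$. So $J(F)$ has rank at least $3$, and $\Sigma\ge2q\ge q+4\ge R(F')+1$.

Thus (2.3) holds and $\Lambda(S)=O(p)$. Theorem 1 gives the remaining assertions. ∎

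**Theorem 3.** *For $n\ge5$ and $p\ge1$, the region of $p$ concentric cubes satisfies*

$$W(S_{n,p})\ge2\left\lfloor\frac{(n-2)^2}4\right\rfloor^{(p-1)/2}.$$

*In particular, every net for $S_{5,p}$ has relative margin at most $2^{-(p+1)/2}$.*

*Proof.* Fix a net for $S_{n,p}$. Let $I_j$ consist of the first $\lceil n/2\rceil$ coordinate indices when $j$ is even, and of the remaining indices when $j$ is odd. Put

$$H_j=\{x:x_k=j\text{ for all }k\in I_j\}.$$

Probe at a point of $H_j$ with the coordinate basis, placing the indices of $I_j$ last and listing each group in increasing order. By (2.2), the coefficients $\alpha_k^{(j)}$, $k\in I_j$, do not depend on the point chosen. Put

$$\Omega_j=\sum_{k\in I_j}|\alpha^{(j)}_k|\le\tfrac12\|v\|_1 .$$

At the point of $H_1$ whose other coordinates are zero, changing only the signs in $I_1$ can change the color. So $\Omega_1\ge1$.

Let $2\le j\le p$, let $\varphi=|I_j|\ge2$, and let $P$ be the single point of $H_j\cap H_{j-1}$. Multiplying $f$ and $\sigma$ by $-1$ if necessary, assume that the color just outside $(-j,j)^n$ is $+1$. A probe point at $P$ then has color $-1$ exactly when $\epsilon_k=-1$ for every $k\in I_j$.

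First place $I_j$ before $I_{j-1}$. The probe values are

$$z+\sum_{k\in I_j}\epsilon_k\beta_k+\sum_{k\in I_{j-1}}\epsilon_k\alpha_k^{(j-1)}$$

for some numbers $\beta_k$, with $z=z(P)$. Put $B=\sum\beta_k$. The signs in $I_{j-1}$ do not affect the color, so

$$z-B\le-(1+\Omega_{j-1}),\qquad z-B+2\beta_k\ge1+\Omega_{j-1}\quad(k\in I_j).$$

Add the $\varphi$ inequalities on the right and subtract $\varphi-2$ times the one on the left. This gives

$$z\ge(\varphi-1)(1+\Omega_{j-1}).$$

Now place $I_j$ last, which leaves $z$ unchanged. Set $\epsilon_k=-1$ on $I_j$ and average over the other signs. This gives $z-\sum_{k\in I_j}\alpha_k^{(j)}\le-1$. Hence

$$\Omega_j\ge z+1\ge(|I_j|-1)\,\Omega_{j-1}.$$

The factors alternate between $\lceil n/2\rceil-1$ and $\lfloor n/2\rfloor-1$, beginning with the larger. The product of the two is $\lfloor(n-2)^2/4\rfloor$. Since $\|v\|_1\ge2\Omega_p$, the theorem follows. ∎

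## §3 Conclusions

The optimality statement of [5] concerns one hidden layer. In fixed dimension, the construction given here is optimal among all hidden layers, up to a factor polynomial in $m$ and $L$.

For strict nests, polynomial weight is always attainable in dimensions at most four. In every higher dimension, concentric cubes already require exponential weight. Example 2 shows that in dimension three the polynomial bound needs both strictness and some dependence on $L$.

We have not optimized the exponents, and we claim no running-time bound for the Fourier and sampling steps.
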